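# Optimal Encoding When Only the Decoder Knows the Model Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wavelet tree encoders attain the Kolmogorov entropy of Besov balls, but signals of interest often lie in much smaller classes. We determine how well such a class can be compressed by an encoder that is not told which class it is. Let $U\subset L_p(\mathbb T^d)$, $1\le p\le\infty$, be a Besov ball above the critical line or, for $p<\infty$, a tree approximation class, with $n$-bit distortion of order $n^{-\alpha}$. Let $K\subset U$ be compact with optimal distortion $O(n^{-s})$, $s>\alpha$. The encoder knows $U$ and $s$. It shares a random seed with the decoder, which knows $K$ and has unlimited computing time. We prove that the best exponent of mean distortion that can be guaranteed for all such $K$ is $s$ if $p\le 2$, and
$$
s\cdot\frac{s+1/2}{s+1/p}\cdot\frac{\alpha+1/p}{\alpha+1/2}
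$$
if $p>2$. The bounds match up to constants and are attained progressively. Not knowing $s$ costs at most a factor $\log n$ in bits. For $p\le2$ this factor cannot be avoided uniformly over an interval of values of $s$. In $L_2$, for $s\ne1/2$, we also find the exponent when one seed must serve all of $K$. It equals $s$ for $s>1/2$ and is smaller for $s<1/2$.

*Key Words:* universal encoding; Kolmogorov entropy; tree approximation; random quantization; Mazur map.

## 1. INTRODUCTION

An encoder is called universal when it is optimal for many classes of functions at once. This article asks how large such a family of classes can be. Can one bitstream be optimal for every compact class, including classes that nobody had thought of when the stream was written? We shall see that the answer depends on the metric. Measured by polynomial rates, and with randomization allowed, it is positive in $L_p$ for $p\le2$. For $p>2$ there is a loss, which we compute exactly.

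### 1.1. Background and Motivation

We work with real functions in $L_p:=L_p(\mathbb T^d)$, understood as $C(\mathbb T^d)$ when $p=\infty$. For a totally bounded set $K$, let $\mathbf D_m(K)$ be the infimum of the radii for which $2^m$ balls cover $K$. This is the least distortion of an $m$-bit encoder designed for $K$, and it is the inverse function of the Kolmogorov entropy. We say that $K$ has *order* $s$ if
$$
|K|_s:=\sup_{m\ge0}\,(m+1)^s\,\mathbf D_m(K)<\infty .
$$

Cohen, Dahmen, Daubechies, and DeVore [7] constructed, for each $p$, a progressive tree encoder with distortion $O(n^{-\alpha})$ on each of the following sets $U$:

- the unit ball of the Besov space $B^{\alpha d}_q(L_\tau)$, where $0<\tau,q\le\infty$ and $\alpha>\max(0,1/\tau-1/p)$;
- for $p<\infty$, the unit ball of the tree space $\mathcal B_\lambda(L_p)$, where $\alpha=1/\lambda-1/p>0$.

We call these sets *ambient classes with exponent $\alpha$*. Related universal schemes appear in [5, 11].

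The closing section of [7] points out a limitation. Planar images with $C^2$ edges lie in $\mathcal B_1(L_2)$, which gives the rate $n^{-1/2}$, although their entropy allows $n^{-1}$. The authors call for narrower classes and for algorithms that match them. They also observe that the encoder obtained from an optimal covering is of little use, because it has to search the covering.

One response is to design a new encoder for each new model. We study another. The encoder knows the ambient class $U$, and the narrower class $K\subset U$ is revealed only to the decoder. We call such an encoder *blind*.

### 1.2. Blind Encoders and Kolmogorov Entropy

A deterministic blind encoder cannot guarantee any improvement on $n^{-\alpha}$ (Remark 5.3). We therefore give the encoder and decoder a common seed $\omega$, drawn from a complete probability space.

A *random encoder* is a jointly measurable map $(\omega,f)\mapsto E(\omega,f)$, $f\in U$. It is an *$n$-bit* encoder if its values are in $\{0,1\}^n$. It is *progressive* if its values are infinite bitstreams, and then $E_n$ denotes the first $n$ bits. The *mean distortion* of an $n$-bit encoder on $K$ is
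$$
\overline{\mathbf D}(K,E_n):=\inf_D\,\sup_{f\in K}\,\mathbb E\,\|f-D(\omega,E_n(\omega,f))\|_p ,
\tag{1.1}
$$
where $D$ ranges over all measurable decoders. The expectation is over the seed only.

For $s>\alpha$ define
$$
r:=r(s):=\begin{cases}s,&1\le p\le2,\\[4pt]
s\cdot\dfrac{s+1/2}{s+1/p}\cdot\dfrac{\alpha+1/p}{\alpha+1/2},&2<p\le\infty .\end{cases}
\tag{1.2}
$$
For $p>2$ we have $\alpha<r<s$. Our main result is the following.

**THEOREM 1.1.** *Let $1\le p\le\infty$, let $U$ be an ambient class with exponent $\alpha$, and let $s>\alpha$.*

(i) *There is a progressive random encoder $E$, depending only on $p$, $U$, and $s$, such that every compact $K\subset U$ of order $s$ satisfies*
$$
\overline{\mathbf D}(K,E_n)\le Cn^{-r},\qquad n\ge1 .
$$
*The constant depends on $K$ only through $|K|_s$.*

(ii) *For every sequence of $n$-bit random encoders $E_n$, progressive or not, there is a compact $K\subset U$ of order $s$ such that*
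$$
\overline{\mathbf D}(K,E_n)\ge cn^{-r},\qquad n\ge1,
$$
*where $c>0$ depends only on $p$, $U$, and $s$.*

Thus a blind encoder can attain the entropy rate on all subclasses of order $s$ if and only if $p\le2$. The value of $s$ is used only to decide the order in which bits are sent, and it can be dispensed with at a logarithmic cost.

**THEOREM 1.2.** *Let $1\le p\le\infty$ and let $U$ be an ambient class with exponent $\alpha$.*

(i) *There is a progressive random encoder $E$, depending only on $p$ and $U$, such that for every $s>\alpha$ and every compact $K\subset U$ of order $s$,*
$$
\overline{\mathbf D}(K,E_n)\le C(p,U,s,|K|_s)\,(n/\log n)^{-r(s)},\qquad n\ge2 .
$$

(ii) *Let $\alpha<s_1<s_2$ and let $n$ be sufficiently large. For every $n$-bit random encoder there are $s\in[s_1,s_2]$ and a finite $K\subset U$ with $|K|_s\le1$ such that*
$$
\overline{\mathbf D}(K,E_n)\ge c(p,U,s_1,s_2)\,(n/\log n)^{-s}.
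$$

The distortion used in [7] is a supremum over $K$ with no averaging. For a fixed seed it is
$$
\mathbf D(K,E_n,\omega):=\inf_D\,\sup_{f\in K}\|f-D(E_n(\omega,f))\|_p .
$$
In $L_2$ we determine its behavior as well.

**THEOREM 1.3.** *Let $p=2$, let $U$ be an ambient class with exponent $\alpha$, and let $s>\alpha$, $s\neq1/2$. Put*
$$
\rho:=s\quad\text{if } s>1/2,\qquad \rho:=\frac{\alpha}{1+2\alpha-2s}\quad\text{if } s<1/2 .
$$

(i) *There is a progressive random encoder, depending only on $U$ and $s$, with the following property. For each compact $K\subset U$ of order $s$, almost every seed satisfies $\mathbf D(K,E_n,\omega)\le Cn^{-\rho}$ for all sufficiently large $n$.*

(ii) *For sufficiently large $n$ and every $n$-bit random encoder, there is a compact $K\subset U$ with $|K|_s\le1$ such that $\mathbf D(K,E_n,\omega)\ge cn^{-\rho}$ with probability at least $1/2$.*

Note that $\rho<s$ when $\alpha<s<1/2$.

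The closest earlier work is that of Boufounos [6], which is in the tradition of Wyner and Ziv [20]. He introduced random periodic quantizers for which the signal model enters only in the reconstruction, and he related their performance to Kolmogorov entropy. His setting is finite dimensional and Euclidean, and his covering argument depends on the dimension. Bauwens and Zimand [3] constructed a probabilistic compressor that competes with every decompressor in lossless compression. The exponent $p=2$ is known to be the threshold for estimating $\ell_p$ distances from short sketches [1, 2]. The threshold $s=1/2$ has a counterpart for Gaussian linear information on ellipsoids [9]. We know of no earlier determination of the rates above, or of a formula like (1.2).

Our proofs borrow several tools. The bits in Section 3 are those of Raginsky and Lazebnik [18], formed with stable projections as in [10]. The upper bound for $p\le2$ is a short consequence of these ideas. Lemma 4.1 is a form of the Poisson matching lemma of Li and Anantharam [14], and Lemma 4.2 follows Birgé's method of pairwise tests [4]. Repeated recentering of the Mazur map was used for random partitions and embeddings by Naor and Ren [16] and by Krauthgamer, Petruschka, and Sapir [12]. The first step of Proposition 5.2 is a one-way version of the information argument in [2].

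### 1.3. Organization of Material

Section 2 collects facts about wavelets and reduces the upper bounds to the construction of layers. These are built in Section 3 for $p\le2$, in Section 4 for $2<p<\infty$, and in the Appendix for $p=\infty$. Section 5 proves the lower bounds of Theorems 1.1 and 1.2, and Section 6 proves Theorem 1.3. Section 7 returns to images with edges.

We write $\log$ for the binary logarithm. Constants $c,C>0$ may change from line to line. They may depend on $p$, $U$, $s$, and, in upper estimates, on $|K|_s$. We write $a\asymp b$ for $cb\le a\le Cb$.

## 2. WAVELET DECOMPOSITIONS AND LAYERS

Let $(\psi_\nu)$ be a periodized orthonormal basis of compactly supported wavelets, sufficiently regular for the Besov space in question. Each index $\nu$ has a level $|\nu|=l\ge0$ and is attached to a dyadic cube of sidelength $2^{-l}$. At most $2^d$ indices share a cube. Put
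$$
a_{\nu,p}(f):=2^{|\nu|d(1/2-1/p)}\langle f,\psi_\nu\rangle .
$$
The quasi-norm of $B_q^{\alpha d}(L_\tau)$ is the $\ell_q$ quasi-norm of the sequence $2^{l\alpha d}\|(a_{\nu,\tau}(f))_{|\nu|=l}\|_{\ell_\tau}$, $l\ge0$.

A tree is a set of dyadic cubes closed under passage to parents. Let $\mathcal T(f,\eta)$ be the smallest tree containing each cube whose coefficients $a_{\nu,p}(f)$ have $\ell_p$ norm at least $\eta$. The unit ball of $\mathcal B_\lambda(L_p)$ is defined by $\#\mathcal T(f,\eta)\le\eta^{-\lambda}$ for all $\eta>0$.

We use three results of [7], whose proofs apply equally to periodic wavelets.

- An ambient class with exponent $\alpha$ has order $\alpha$, and in particular is bounded (Theorems 7.1 and A.3).
- For $p<\infty$ and $1/\lambda=\alpha+1/p$, every $f\in U$ satisfies $\#\mathcal T(f,\eta)\le C\eta^{-\lambda}$. Its partial sum over this tree has error at most $C\eta^{1-\lambda/p}$ (Theorem 4.1).
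- There are at most $e^{CM}$ trees with at most $M$ cubes (Lemma 6.1).

The lower estimates use a single level. Call $M$ *dyadic* if $M=2^{ld}$, and let $\psi_1,\dots,\psi_M$ be the wavelets of one fixed type at level $l$. For $y\in\mathbb R^M$ set
$$
F_M(y):=M^{-1/2}\sum_iy_i\psi_i,\qquad F_M^-(f):=\big(M^{1/2}\langle f,\psi_i\rangle\big)_i,\qquad |y|_p:=M^{-1/p}\|y\|_{\ell_p}.
$$
Then $F_M^-F_M$ is the identity, and the bounded overlap of the supports gives
$$
\|F_M(y)\|_p\le C|y|_p,\qquad |F_M^-(f)|_p\le C\|f\|_p .
\tag{2.1}
$$
There is also a constant $c_0>0$ such that
$$
|y|_\infty\le c_0M^{-\alpha}\quad\Longrightarrow\quad F_M(y)\in U .
\tag{2.2}
$$
For Besov balls this holds with $c_0=1$. For tree classes, the coefficients are at most $c_0M^{-1/\lambda}$ and the trees have at most $2M$ cubes, so $c_0=2^{-1/\lambda}$ suffices.

If $K$ has order $s$, we fix sets $\mathcal C_m\subset K$ with
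$$
\#\mathcal C_m\le2^m,\qquad \operatorname{dist}(f,\mathcal C_m)\le3|K|_s(m+1)^{-s},\quad f\in K .
\tag{2.3}
$$
These sets are used only by decoders.

Our encoders are assembled from progressive random encoders $E^1,E^2,\dots$, called *layers*.

**THEOREM 2.1.** *There are layers, depending only on $p$ and $U$, with the following property. Let $s>\alpha$, and put*
$$
\beta:=\frac1s\quad(p\le2),\qquad\beta:=\frac{2+1/\alpha}{2s+1}\quad(p>2).
$$
*For every compact $K\subset U$ of order $s$ there are constants $C_0,C$, depending on $K$ only through $|K|_s$, such that*
$$
\overline{\mathbf D}(K,E^j_n)\le C2^{-r\beta j}\qquad\text{for } j\ge1,\ n\ge C_02^{\beta j}.
$$

The layers are merged by the next lemma.

**LEMMA 2.2.** *Let layers $E^j$ be given.*

(i) *For each $\beta>0$ there is a progressive encoder $E$ with the following property. For every $C_0$ there is $c>0$ such that, for all large $n$, the string $E_n$ contains in known positions at least the first $C_02^{\beta j}$ bits of a layer $E^j$ with $2^{\beta j}\ge cn$.*

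(ii) *There is one encoder that has this property for all $\beta>0$, with $cn$ replaced by $cn/\log n$.*

*Proof.* Take weights $w_{k,j}\ge0$ with $\sum_jw_{k,j}\le1$. Let block $k$ consist of the first $\lfloor w_{k,j}2^k\rfloor$ bits of $E^j$, for $j=1,2,\dots$, and concatenate the blocks $k=1,2,\dots$. The first $n$ bits contain block $k:=\lfloor\log n\rfloor-1$.

For (i), take $w_{k,j}:=\frac14(1+|j-k/\beta|)^{-2}$ and consider $j=\lfloor k/\beta\rfloor-t$. Then
$$
w_{k,j}2^k\ge\tfrac14(t+2)^{-2}2^{\beta t}2^{\beta j}.
$$
For (ii), take $w_{k,j}:=k(k+j)^{-2}$ and consider $j=\lfloor(k-\log k)/\beta\rfloor-t$. Then
$$
w_{k,j}2^k\ge(1+1/\beta)^{-2}2^{\beta t}2^{\beta j}.
$$
In both cases a large fixed integer $t=t(C_0,\beta)$ gives the claim. ■

Theorem 2.1 and Lemma 2.2 imply parts (i) of Theorems 1.1 and 1.2. Small values of $n$ are covered by the boundedness of $U$.

## 3. A BLIND ENCODER FOR $1\le p\le2$

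For $p\le2$, integration against a symmetric $p$-stable random measure gives a process $(\xi(f))_{f\in L_p}$ with $\mathbb E\cos\xi(f)=e^{-\|f\|_p^p}$. Each linear relation among functions holds almost surely among their images [19, Chap. 3]. The process is continuous in probability, so we may take a jointly measurable version.

### The Encoder

Fix $\delta>0$. Let $\xi_i$ be copies of $\xi$, let $\theta_i$ be uniform on $[0,2\pi]$, and let $u_i$ be uniform on $[-1,1]$, all independent. Writing bits as $\pm1$, define
$$
\phi_i(f):=\cos\big(\xi_i(f)/\delta+\theta_i\big),\qquad b_i(f):=\operatorname{sgn}\big(\phi_i(f)-u_i\big),
\tag{3.1}
$$
with $\operatorname{sgn}0:=1$. The layer $E^j(f)$ is the stream $(b_i(f))_{i\ge1}$ for $\delta=2^{-j}$.

### The Decoder

Given a finite set $\mathcal C\subset L_p$, the decoder returns an element $\hat f\in\mathcal C$ that maximizes
$$
Z_f(g):=\frac2n\sum_{i=1}^nb_i(f)\phi_i(g).
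$$

**PROPOSITION 3.1.** *If $\operatorname{dist}(f,\mathcal C)\le\delta$, then $\|f-\hat f\|_p\le3\delta$ except with probability at most $2(\#\mathcal C)e^{-n/800}$.*

*Proof.* Averaging successively over $u_i$, $\theta_i$, and $\xi_i$ gives
$$
\mathbb EZ_f(g)=2\,\mathbb E\,\phi_1(f)\phi_1(g)=\mathbb E\cos\big(\xi(f-g)/\delta\big)=e^{-\|f-g\|_p^p/\delta^p}.
$$
By Hoeffding's inequality,
$$
\mathbb P\big(|Z_f(g)-\mathbb EZ_f(g)|>0.1\big)\le2e^{-n/800}.
\tag{3.2}
$$
Suppose this deviation occurs for no $g\in\mathcal C$. A nearest element then scores at least $e^{-1}-0.1$. An element at distance greater than $3\delta$ scores at most $e^{-3}+0.1$, which is smaller. ■

*Proof of Theorem 2.1 for $p\le2$.* Take $\mathcal C=\mathcal C_m$ with $m=\lceil C2^{j/s}\rceil$, so that the distance in (2.3) is at most $2^{-j}$. With $n=1600m$, the failure probability is at most $2e^{-m}\le C2^{-j}$. The output always belongs to the bounded set $U$, so the mean error is at most $C2^{-j}$. Finally, $r\beta=1$. ■

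*Remark 3.2.* Proposition 3.1 is unaffected, up to constants, if $f$ is first replaced by a tree approximant of accuracy $\delta/2$. Each bit is then computed from one linear combination of $O(\delta^{-1/\alpha})$ wavelet coefficients, with stored weights $\xi_i(\psi_\nu)$. The encoder never searches a covering.

## 4. A BLIND ENCODER FOR $2<p<\infty$

Stable functionals are no longer available. The encoder will instead draw a noisy observation of $f$, whose law varies slowly with $f$, and transmit that observation. We first show how to transmit a sample and then how to estimate from it.

### Transmitting a Sample

**LEMMA 4.1.** *Let $\Gamma$ be a $\sigma$-finite measure on a standard Borel space, and let $L_f(y)$, $f\in U$, be a jointly measurable family of probability densities. There is a progressive random encoder, together with random elements $Y(f)$ of density $L_f$, with the following property. For every finite $\mathcal C\subset U$ and every $n$, there is a rule that recovers $Y(f)$ from the seed and the first $n$ bits, except with probability at most*
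$$
\min_{g\in\mathcal C}\int L_f\,\min\Big\{1,\ 2^{-n}(\#\mathcal C)\frac{L_f}{L_g}\Big\}\,d\Gamma .
\tag{4.1}
$$

*Proof.* Quotients with zero denominator are read as $+\infty$. The seed is a Poisson process of points $(y,t)$, $t>0$, with intensity $\Gamma\otimes dt$. Each point carries an independent label consisting of infinitely many fair bits.

The finite values of $t/L_f(y)$ form a Poisson process of unit rate on $(0,\infty)$, so almost surely there is a unique smallest one. The encoder selects the corresponding point, sets $Y(f):=y$, and sends its label.

We use the Mecke formula [13, Theorem 4.1]. It computes the expectation of a sum over Poisson points by adjoining one point to the process and integrating against the intensity. An adjoined point $(y,t)$ is selected with probability $e^{-t/L_f(y)}$. Integration in $t$ shows that $Y(f)$ has density $L_f$.

Let $Q:=(\#\mathcal C)^{-1}\sum_{g\in\mathcal C}L_g$. Among the points whose labels begin with the received bits, the decoder minimizes $t/Q(y)$. Conditionally on the selection of an adjoined point $(y,t)$, the other points form a Poisson process on a subset of the original space. The expected number of them with the same $n$ bits and with $t'/Q(y')\le t/Q(y)$ is at most $2^{-n}t/Q(y)$. Hence the error probability is at most
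$$
\iint e^{-t/L_f(y)}\min\{1,2^{-n}t/Q(y)\}\,dt\,d\Gamma(y)\le\int L_f\min\{1,2^{-n}L_f/Q\}\,d\Gamma .
$$
Now use $Q\ge L_g/\#\mathcal C$. ■

### Estimating through the Mazur Map

Let $\mu(t):=|t|^{p/2}\operatorname{sgn}t$. With constants depending only on $p$,
$$
|\mu(t)-\mu(t')|\asymp|t-t'|\,(|t|+|t-t'|)^{p/2-1}.
\tag{4.2}
$$
By Hölder's inequality, $u\mapsto\mu(u)$ is Lipschitz from the unit ball of $L_p$ into $L_2$. The radial retraction onto this ball is $2$-Lipschitz. Therefore
$$
\Phi(u):=\mu\big(u/\max(1,\|u\|_p)\big)
$$
is Lipschitz from all of $L_p$ into $L_2$.

Let $\gamma$ be the standard Gaussian product measure on $\mathbb R^{\mathbb N}$, and let $(e_i)$ be an orthonormal basis of $L_2$. For $h\in L_2$ put $y(h):=\sum_iy_i\langle h,e_i\rangle$, with value $0$ if the series diverges, and
$$
\ell_h(y):=\exp\big(y(h)-\|h\|_2^2/2\big).
$$
Under the probability measure $\ell_h\,d\gamma$, the variable $y(w)$ is normal with mean $\langle h,w\rangle$ and variance $\|w\|_2^2$. A Gaussian integration gives
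$$
\int\ell_h^2/\ell_{h'}\,d\gamma=\exp\big(\|h-h'\|_2^2\big).
\tag{4.3}
$$

**LEMMA 4.2.** *There is $\kappa=\kappa(p)>1$ with the following property. For every finite $\mathcal V\subset L_p$ and all $A,\epsilon>0$, there is a measurable rule $\hat v:\mathbb R^{\mathbb N}\to\mathcal V$ such that*
$$
\mathbb P\big(\|u-\hat v(Y)\|_p>\kappa\epsilon\big)\le(\#\mathcal V)\exp(-A^2\epsilon^p)
$$
*whenever $\|u\|_p\le1$, $\operatorname{dist}(u,\mathcal V)\le\epsilon$, and $Y$ has density $\ell_{A\Phi(u)}$.*

*Proof.* For distinct $v,v'\in\mathcal V$, put $h:=v-v'$ and
$$
w:=\frac{|h|^p}{\mu(v)-\mu(v')},
$$
with $w=0$ where $h=0$. Then $\langle\mu(v)-\mu(v'),w\rangle=\|h\|_p^p$. By (4.2),
$$
|w|\le C|h|^{p-1}(|v|+|h|)^{1-p/2}\le C|h|^{p/2}.
\tag{4.4}
$$
Say that $v$ *beats* $v'$ if
$$
Y(w)-\tfrac A2\langle\mu(v)+\mu(v'),w\rangle>0 .
\tag{4.5}
$$
Interchanging $v$ and $v'$ reverses the sign of this statistic. Let $\hat v$ be the first element, in a fixed ordering, that beats all elements at distance at least $(\kappa-1)\epsilon$ from it. If there is none, let $\hat v$ be a fixed element.

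Fix $v\in\mathcal V$ such that $e:=u-v$ satisfies $\|e\|_p\le\epsilon$, and suppose that $\|h\|_p\ge(\kappa-1)\epsilon$. From (4.2) we have $|\mu(u)-\mu(v)|\le C(|e||v|^{p/2-1}+|e|^{p/2})$. Together with (4.4) and Hölder's inequality, this gives
$$
|\langle\mu(u)-\mu(v),w\rangle|\le C\big(\epsilon\|h\|_p^{p-1}+\epsilon^{p/2}\|h\|_p^{p/2}\big)\le\tfrac14\|h\|_p^p
$$
if $\kappa$ is large. The statistic (4.5) is thus normal, with mean at least $A\|h\|_p^p/4$ and variance at most $C\|h\|_p^p$. It is nonpositive with probability at most $\exp(-cA^2\|h\|_p^p)$. After enlarging $\kappa$, this is at most $\exp(-A^2\epsilon^p)$.

Except with the stated probability, $v$ therefore beats all elements far from it. In that event $\hat v$ does so too. Two elements cannot beat each other, so $\|v-\hat v\|_p<(\kappa-1)\epsilon$. ■

The inverse of $\mu$ is not Lipschitz. The point of Lemma 4.2 is that an $\epsilon$-net in $L_p$ is nevertheless fine enough for estimation to accuracy $\kappa\epsilon$.

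### The Encoder

Fix $j$, and put $R_i:=2^{-i}\sup_{f\in U}\|f\|_p$. Since $U$ has order $\alpha$, there is a finite set $\mathcal G$ that approximates $U$ to within $R_j/(2\kappa)$ and has $\ln\#\mathcal G\le C2^{j/\alpha}$. One may use the codebook of the tree encoder. Set
$$
A^2:=(2\kappa)^p\big(\ln\#\mathcal G+2^{j/\alpha}\big)\asymp2^{j/\alpha}.
$$
For $y=(y^0,\dots,y^j)\in(\mathbb R^{\mathbb N})^{j+1}$, define centers by
$$
g_0:=0,\qquad g_{i+1}:=g_i+R_i\hat v_i(y^i),\quad0\le i<j .
$$
Here $\hat v_i$ is the rule of Lemma 4.2 for $\mathcal V=(\mathcal G-g_i)/R_i$ and $\epsilon=1/(2\kappa)$. Thus $g_i$ is a function of $y^0,\dots,y^{i-1}$ alone. Define
$$
L_f(y):=\prod_{i=0}^j\ell_{A\Phi((f-g_i)/R_i)}(y^i).
$$
This is a probability density for $\Gamma=\gamma^{\otimes(j+1)}$. The layer $E^j$ is the encoder of Lemma 4.1 for this family. It depends on neither $K$ nor $s$.

The family has two properties. First, if $\|f-g_i\|_p\le R_i$, then Lemma 4.2 gives $\|f-g_{i+1}\|_p\le R_{i+1}$ except with conditional probability at most $\exp(-2^{j/\alpha})$. Hence, under $L_f\,d\Gamma$,
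$$
\mathbb P\big(\|f-g_j\|_p>R_j\big)\le j\exp(-2^{j/\alpha}).
\tag{4.6}
$$
Second, integrate successively in $y^j,\dots,y^0$, using (4.3) and the global Lipschitz bound for $\Phi$. For all $f,g\in U$ this gives
$$
\int\frac{L_f^2}{L_g}\,d\Gamma\le\exp\Big(CA^2\|f-g\|_p^2\sum_{i=0}^jR_i^{-2}\Big)\le\exp\big(C2^{j(2+1/\alpha)}\|f-g\|_p^2\big).
\tag{4.7}
$$

### The Decoder

*Proof of Theorem 2.1 for $2<p<\infty$.* The decoder uses a fine net of $K$ to recover the sample and a coarser net to estimate $f$.

Let $m:=\lceil2^{\beta j}\rceil$, so that $2^{j(2+1/\alpha)}\le m^{2s+1}$. If $g\in\mathcal C_m$ is nearest to $f$, then (4.7) is at most $e^{Cm}$. By (4.1), the first $\lceil C_02^{\beta j}\rceil$ bits determine $Y(f)$ except with probability $e^{-m}$, provided $C_0$ is large. The decoder can then compute $g_j$.

Next let
$$
\sigma:=\frac{p+1/\alpha}{ps+1},\qquad k:=\lceil2^{\sigma j}\rceil .
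$$
Apply Lemma 4.2 to the last component $y^j$, conditionally on the preceding ones, with
$$
\mathcal V=(\mathcal C_k-g_j)/R_j,\qquad\epsilon=C_1k^{-s}/R_j .
$$
If $C_1$ is large, then (2.3) gives the required approximation, and
$$
A^2\epsilon^p\ge cC_1^p\,2^{j(p+1/\alpha)}k^{-ps}\ge2k .
$$
The decoder outputs $g_j+R_j\hat v(y^j)$, which belongs to $\mathcal C_k\subset U$. By (4.6), its error is at most $\kappa C_1k^{-s}$ except with probability
$$
e^{-m}+j\exp(-2^{j/\alpha})+2^ke^{-2k}.
$$
This probability decays faster than any exponential in $j$. The mean error is therefore at most $C2^{-s\sigma j}$, and (1.2) gives $s\sigma=r\beta$. ■

## 5. LOWER ESTIMATES

The difficult classes have two ingredients. A few coefficients, whose positions the encoder does not know, undergo large changes. All coefficients undergo small changes, drawn from a list slightly too long for the encoder to identify.

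We write $\mathrm{TV}$ for total variation distance, normalized to lie in $[0,1]$, and $I$ for mutual information in natural units. Every test between two equally likely laws $P,Q$ errs with probability at least $(1-\mathrm{TV}(P,Q))/2$. We also use the following standard estimate.

**LEMMA 5.1.** *Let $z$ be uniform on $\{0,1\}^M$ and independent of $X$, and let $W$ take finitely many values. Let $t_i(X)$ be the total variation distance between the conditional laws of $W$ given $(X,z_i=0)$ and given $(X,z_i=1)$. Then*
$$
\frac1M\sum_i\mathbb E\,t_i(X)\le\sqrt{2I(z;W\mid X)/M}.
$$

*Proof.* Independence of the $z_i$ gives $\sum_iI(z_i;W\mid X)\le I(z;W\mid X)$. Pinsker's inequality gives $I(z_i;W\mid X)\ge\frac12\mathbb E\,t_i^2$. Now apply the Cauchy–Schwarz inequality. ■

**PROPOSITION 5.2.** *Let $1\le p\le\infty$, let $B\ge4$ be even, and let $M\ge32B^2n$ be dyadic. For an integer $1\le k\le M$ and $0<a\le c_0M^{-\alpha}$, put*
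$$
\epsilon:=a(k/M)^{1/p},\qquad\delta:=a/B .
$$
*For every $n$-bit random encoder there is a set $K\subset U$ such that $\overline{\mathbf D}(K,E_n)\ge c\epsilon$ and*
$$
\#K\le2^{k+n+4},\quad\sup_{f\in K}\|f\|_p\le Ca,\quad\mathbf D_0(K)\le C(\epsilon+\delta),\quad\mathbf D_k(K)\le C\delta .
\tag{5.1}
$$

*Proof.* For $x\in\{0,\dots,B-1\}^M$ and $\theta\subset\{1,\dots,M\}$, let $x^\theta$ be obtained by adding $B/2$ modulo $B$ to the coordinates in $\theta$. Fix the seed for the moment. Let $P_x$ be the law of
$$
W:=E_n\big(\omega,F_M(\delta(x+z))\big),
$$
where $z$ is uniform on $\{0,1\}^M$. All these functions lie in $U$ by (2.2).

*Step 1. A typical coordinate is poorly encoded.* Fix $i$ and the coordinates of $x$ other than $x_i$. For $0\le b\le B$, let $Q_b$ be the law of $W$ when the $i$th entry of $x+z$ is set to $b$. Both $P_x$ and $P_{x^{\{i\}}}$ are mixtures of these laws. Hence
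$$
\mathrm{TV}(P_x,P_{x^{\{i\}}})\le\sum_{b=0}^{B-1}\mathrm{TV}(Q_b,Q_{b+1}).
$$
The right side is $B$ times the average over $x_i$ of the quantity $t_i(x)$ in Lemma 5.1. Since $I(z;W\mid x)\le n$, we obtain, for independent uniform $x$ and $i$,
$$
\mathbb E\,\mathrm{TV}(P_x,P_{x^{\{i\}}})\le B\sqrt{2n/M}\le\tfrac14 .
\tag{5.2}
$$

*Step 2. A short list of perturbations suffices.* Let $N:=2^{n+4}$, and draw independent copies $z^1,\dots,z^N$ of $z$. Let $\hat P_x$ be the law of $W$ when $z$ is chosen uniformly from this list. For every $x$,
$$
\mathbb E\,\mathrm{TV}(\hat P_x,P_x)\le\frac12\sum_{w\in\{0,1\}^n}\sqrt{P_x(w)/N}\le\frac12\sqrt{2^n/N}=\frac18 .
\tag{5.3}
$$

*Step 3. Choice of the class.* Independently of $x$ and the list, draw a uniform $k$-element set $\Lambda\subset\{1,\dots,M\}$. Given $\Lambda$, draw a uniform subset $\theta\subset\Lambda$ and, independently, a uniform $i\in\Lambda$. Then $x^\theta$ and $i$ are independent and uniform. Average (5.2) and (5.3) over the seed. It follows that we can fix $x$, $\Lambda$, and the list so that
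$$
\mathbb E_{\omega,\theta,i}\,\mathrm{TV}\big(\hat P_{x^\theta},\hat P_{x^{\theta\triangle\{i\}}}\big)\le\tfrac12 .
\tag{5.4}
$$
Define
$$
K:=\{F_M(\delta(x^\theta+z^l)):\ \theta\subset\Lambda,\ 1\le l\le N\}.
$$
The bounds (5.1) follow from (2.1), using the centers $F_M(\delta x)$ and $F_M(\delta x^\theta)$.

*Step 4. The error of a decoder.* Choose $\theta$ and $l$ uniformly, put $y:=x^\theta+z^l$, and let $\hat f$ be a decoder's output for $f=F_M(\delta y)$. Set $\hat y:=F_M^-(\hat f)/\delta$. For each $i\in\Lambda$, guess whether $i\in\theta$ by finding which of $x_i+\frac12$ and $x^{\{i\}}_i+\frac12$ is nearer to $\hat y_i$.

By (5.4), the fraction $w$ of wrong guesses has expectation at least $1/4$. A wrong guess forces $|y_i-\hat y_i|\ge B/4-1/2\ge B/8$. For $w>0$, (2.1) therefore gives
$$
C\|f-\hat f\|_p\ge\frac{\delta B}8\Big(\frac{wk}M\Big)^{1/p}\ge\frac{\epsilon w}8 .
$$
Taking expectations proves the proposition. ■

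*Proof of Theorem 1.1(ii).* For $p\le2$, take $B=4$, $k=M\asymp n$, and $a=cn^{-s}$. For $p>2$, take
$$
B\asymp n^{\frac{s-\alpha}{2\alpha+1}},\qquad M\asymp B^2n\asymp n^{\frac{2s+1}{2\alpha+1}},\qquad a=c_0M^{-\alpha},\qquad k=\lceil n^{r/s}\rceil .
$$
In the second case, (1.2) gives $M^{\alpha+1/p}\asymp n^{r+r/(sp)}$. Thus in both cases
$$
\delta\asymp n^{-s},\qquad\epsilon\asymp k^{-s}\asymp n^{-r},\qquad k\le Cn,\qquad a\le Cn^{-\alpha}.
$$
Let $K_n$ be the resulting set. By (5.1), $\mathbf D_m(K_n)$ is at most $Ck^{-s}$ for $m<k$, at most $Cn^{-s}$ for $k\le m<k+n+4$, and zero afterward. Hence $|K_n|_s\le C$, uniformly in $n$.

The set $K:=\{0\}\cup\bigcup_nK_n\subset U$ is compact, because the finite sets $K_n$ shrink to zero. Cover each $K_n$ with $n<2^m$ by $2^m$ balls of radius $C(m+1)^{-s}$, and cover the rest of $K$ by one ball of radius $C2^{-\alpha m}$. This shows that $\mathbf D_{2m}(K)\le C(m+1)^{-s}$, so $K$ has order $s$. Finally,
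$$
\overline{\mathbf D}(K,E_n)\ge\overline{\mathbf D}(K_n,E_n)\ge cn^{-r}
$$
for every $n$. ■

*Proof of Theorem 1.2(ii).* Choose a dyadic $M\asymp n/\log n$, and let
$$
\mathcal J:=\{j\in\mathbb N:\ M^{s_1}\le4^j\le M^{s_2}\}.
$$
Since $\#\mathcal J\asymp\log n$, we can arrange that $M\#\mathcal J\ge8n$ for large $n$. Let $z^j$, $j\in\mathcal J$, be independent and uniform on $\{0,1\}^M$, and put
$$
f:=F_M\Big(c_1\sum_{j\in\mathcal J}4^{-j}z^j\Big).
$$
For small $c_1$ this function belongs to $U$. By the chain rule, some $j\in\mathcal J$ satisfies
$$
I\big(z^j;E_n(\omega,f)\mid\omega,(z^l)_{l<j}\big)\le n/\#\mathcal J\le M/8 .
$$
The average total variation distance in Lemma 5.1 is then at most $1/2$. Fix values of $(z^l)_{l<j}$ for which this remains true, and let $K$ consist of the functions $f$ with these values. Define $s\in[s_1,s_2]$ by $M^s=4^j$.

The ranges of the $i$th coordinate of $F_M^-(f)$ for $z^j_i=0$ and $z_i^j=1$ lie in two intervals at distance at least $\frac23c_14^{-j}$. The testing argument of Step 4 gives
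$$
\overline{\mathbf D}(K,E_n)\ge c4^{-j}\ge c(n/\log n)^{-s}.
$$
On the other hand, $m$ bits specify the next $t:=\lfloor m/M\rfloor$ vectors $z^j,\dots,z^{j+t-1}$. Hence $\mathbf D_m(K)\le Cc_1M^{-s}4^{-t}$. Since $m+1\le M(t+1)$, we have $|K|_s\le1$ when $c_1$ is small enough, depending only on $p$, $U$, and $s_2$. ■

*Remark 5.3.* Randomization is necessary. For a suitable dyadic $M\asymp n$, the Varshamov–Gilbert bound gives more than $2^n$ points of $\{0,1\}^M$ at mutual Hamming distance at least $M/8$. A deterministic $n$-bit encoder assigns the same code to two of their images $f_n,f_n'$ under $c_0M^{-\alpha}F_M$. The set $\{0\}\cup\{f_n,f_n':n\ge1\}$ is compact and has every order $s$. Yet the distortion on it is at least $cn^{-\alpha}$ for every $n$.

## 6. PERFORMANCE OF A SINGLE SEED IN $L_2$

To control all $f\in K$ with one seed, we combine tree approximation with a chaining argument of the kind used for random tessellations [17].

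*Proof of Theorem 1.3(i).* Fix $j$ and let $\delta:=2^{-j}$. With $1/\lambda=\alpha+1/2$, define $\eta$ by $\eta^{2-\lambda}=\delta^2$. Let $S$ be soft thresholding of the wavelet coefficients at height $\eta$, that is, $t\mapsto(|t|-\eta)_+\operatorname{sgn}t$. The map $S$ is $1$-Lipschitz on $L_2$. For $f\in U$, the bound on $\#\mathcal T(f,\cdot)$ gives
$$
\|f-Sf\|_2^2=\sum_\nu\min(\langle f,\psi_\nu\rangle^2,\eta^2)\le C\sum_{i\ge0}(2^{-i}\eta)^{2-\lambda}\le C\delta^2 .
$$
Moreover, $Sf$ is supported on a tree with at most $M:=\lceil C2^{j/\alpha}\rceil$ cubes. It therefore lies in one of $e^{CM}$ fixed subspaces of dimension at most $2^dM$.

Let the $j$th layer be $(b_i(Sf))_{i\ge1}$, defined by (3.1) with
$$
\xi_i(h):=\sqrt2\sum_\nu\gamma_{i,\nu}\langle h,\psi_\nu\rangle ,
$$
where the $\gamma_{i,\nu}$ are independent standard normal variables. Only finite sums occur.

Put $m:=\lceil C_12^{j/\rho}\rceil$, $n:=10^4m$, and $\Xi:=(\xi_1,\dots,\xi_n)$. On a fixed subspace of dimension $N$, the operator norm of $\Xi$ exceeds $\sqrt2(\sqrt n+\sqrt N+t)$ with probability at most $e^{-t^2/2}$ [8, Theorem II.13].

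Let $m_l:=2^lm$, and let $L\ge0$ be the first index with $m_L\ge M$. For $f\in K$ put $h:=Sf$ and $h_l:=Sf_l$, where $f_l\in\mathcal C_{m_l}$ is nearest to $f$. Then $\|h-h_l\|_2\le Cm_l^{-s}$. As $f$ varies, $h_{l+1}-h_l$ takes at most $2^{3m_l}$ values, while $h-h_L$ lies in one of $e^{Cm_L}$ subspaces of dimension at most $Cm_L$. Apply the norm bound to each of these lines and subspaces, with $t=C\sqrt{m_l}$ and $t=C\sqrt{m_L}$, respectively. Outside an event of probability $Ce^{-m}$, all $f\in K$ satisfy
$$
\frac{\|\Xi(h-h_0)\|_{\ell_2}}{\sqrt n}\le\frac C{\sqrt m}\sum_{l=0}^Lm_l^{1/2-s}\le
\begin{cases}Cm^{-s},&s>1/2,\\ C(m^{-s}+m^{-1/2}M^{1/2-s}),&s<1/2.\end{cases}
$$
We have $\rho\le s$, and $1/(2\rho)=1+(1/2-s)/\alpha$ in the second case. The right side is therefore at most $10^{-3}\delta$ when $C_1$ is large. Consequently, $|\phi_i(h)-\phi_i(h_0)|>0.01$ holds for at most $0.01n$ indices $i\le n$.

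For fixed $g$, the events $|\phi_i(g)-u_i|\le0.01$ are independent and have probability at most $0.01$. By Hoeffding's inequality, at most $0.02n$ of them occur, simultaneously for all $g\in S\mathcal C_m$, except with probability $2^me^{-2m}$. The first $n$ bits of $h$ and $h_0$ then differ in at most $0.03n$ places, so $|Z_h-Z_{h_0}|\le0.12$.

Apply (3.2) to all pairs in $S\mathcal C_m$. Outside an event of total probability $Ce^{-m}$, we obtain, for all $f\in K$ and $g\in S\mathcal C_m$,
$$
Z_h(h_0)\ge0.78,\qquad Z_h(g)\le e^{-1}+0.22<0.6\quad\text{if }\|g-h_0\|_2\ge\delta .
$$
The maximizer of $Z_h$ on $S\mathcal C_m$ is thus within $\delta$ of $h_0$, and hence within $C\delta$ of $f$.

The exceptional probabilities are summable in $j$. The Borel–Cantelli lemma and Lemma 2.2(i), with $\beta=1/\rho$, complete the proof. ■

*Proof of Theorem 1.3(ii).* For $s>1/2$, take a dyadic $M\asymp n$ with $M\ge n$, and let $K:=F_M(c_1M^{-s}[0,1]^M)$. For small $c_1$, we have $K\subset U$, and subdivision of the cube gives $|K|_s\le1$. Comparison of volumes gives $\mathbf D_n(K)\ge cn^{-s}$, which is a lower bound for every seed.

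Now let $s<1/2$. Choose a dyadic $M\asymp n^{1/(1+2\alpha-2s)}$, so that $n/M\to0$, and put $a:=c_1M^{-\alpha}$. For a measurable set $A\subset[0,1]^M$, the points of the cube at Euclidean distance at least $t$ from $A$ have volume at most $|A|^{-1}e^{-t^2/4}$. This is Maurey's Gaussian inequality [15], transferred to the cube by the normal distribution function, which is a contraction.

For each seed, some fiber of $y\mapsto E_n(\omega,F_M(ay))$ has volume at least $2^{-n}$. Take independent uniform points $x,x'$ of the cube. For large $n$, with probability at least $1/2$, both are at distance less than $4\sqrt n$ from this fiber and $\|x-x'\|_{\ell_2}\ge\sqrt M/3$. By Fubini's theorem we can fix $x,x'$ at this separation so that, for a set of seeds of probability at least $1/2$, the two closed balls of radius $4\sqrt n$ about them meet a common fiber. The events involved are measurable for the completed measures, by the projection theorem.

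Intersect the union of the two balls with the cube, and let $K$ be its image under $aF_M$. This map multiplies Euclidean distances by $aM^{-1/2}$, so the image balls have radius $4a\sqrt{n/M}\le Cc_1M^{-s}$. The volume bound for coverings gives
$$
\mathbf D_0(K)\le a,\qquad\mathbf D_m(K)\le Cc_1M^{-s}2^{-m/M},\quad m\ge1 .
$$
Thus $K\subset U$ and $|K|_s\le1$ for small $c_1$. For the seeds just found, two elements of $K$ at distance at least $a(1/3-8\sqrt{n/M})\ge a/4$ have the same code. The distortion is then at least $a/8\asymp n^{-\rho}$. ■

## 7. DISCUSSION AND CONCLUSION

We return to images with edges. Let $\gamma>1$, and let $K$ consist of the indicator functions of the sets $\{0\le x_2\le h(x_1)\}$, where $h$ is periodic and ranges over a small closed $C^\gamma$ Hölder ball about the constant $1/2$. At level $l$, only $O(2^l)$ wavelets meet the edges, and their coefficients are $O(2^{-l})$. A fixed multiple of $K$ therefore lies in the unit ball of $\mathcal B_1(L_2)$.

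The squared $L_2$ distance between two such images is the $L_1$ distance between their boundaries. Hence $\mathbf D_n(K)\asymp n^{-\gamma/2}$, by [7, Theorem 1.1]. Theorem 1.3, applied to the closure of $K$, shows that almost every seed attains this rate uniformly on $K$. For $\gamma=2$ this is the rate $n^{-1}$ discussed in [7].

The encoder that achieves it thresholds wavelet coefficients and takes random one-bit measurements. It contains no notion of an edge or a direction. The same random encoder attains the rate $n^{-\gamma/2}$ on any other given compact subclass of order $\gamma/2$. In this sense, for $p\le2$, a better model can be exploited by changing only the decoder. Theorem 1.1 shows that this principle fails for $p>2$, and by how much. The lower bound concerns the worst subclass of a given order, and particular subclasses may behave better.

Several questions remain. Our decoders search a covering, and for $p>2$ our encoders are not efficient either. We have not determined the single-seed rate for $p\ne2$, or for $p=2$ and $s=1/2$. Nor have we shown that the logarithm in Theorem 1.2(i) is necessary when $p>2$.

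## APPENDIX

### The Case $p=\infty$

We prove Theorem 2.1 for a Besov ball with $\alpha>1/\tau$. To avoid a logarithmic loss in the maximum norm, we use bounded noise. As in [7, Appendix A], the thresholds depend on the level.

Write $a_\nu:=a_{\nu,\infty}$ and $\psi_{\nu,\infty}:=2^{-|\nu|d/2}\psi_\nu$. Then $|a_\nu(f)|\le C\|f\|_\infty$ and $\sum_{|\nu|=l}|\psi_{\nu,\infty}|\le C$. For $f\in U$,
$$
\|(a_\nu(f))_{|\nu|=l}\|_{\ell_\tau}\le C2^{-ld(\alpha-1/\tau)} .
\tag{A.1}
$$
If $\tau=\infty$, this also holds for any finite $\tau>1/\alpha$. We may therefore assume that $\tau<\infty$.

*The encoder.* Fix $j$, and put
$$
J:=\frac j{\alpha d},\qquad\eta_l:=\frac{2^{-j}}{(1+|l-J|)^2}.
$$
By (A.1), the levels $l>Cj$ contribute at most $C2^{-j}$ in the maximum norm, for a constant depending only on $U$. Discard them, which leaves $N\le2^{Cj}$ indices. For these define
$$
x_\nu(f):=\big(|a_\nu(f)|/\eta_{|\nu|}-1\big)_+\operatorname{sgn}a_\nu(f).
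$$
Let $\chi$ be the probability density proportional to $\exp(-1/(1-z^2))$ on $(-1,1)$ and zero elsewhere. The layer $E^j$ is the encoder of Lemma 4.1 for Lebesgue measure on $\mathbb R^N$ and
$$
L_f(y):=\prod_\nu\chi(y_\nu-x_\nu(f)).
$$
If $L_f(y)>0$, then $|a_\nu(f)-\eta_{|\nu|}y_\nu|\le2\eta_{|\nu|}$. Since $\sum_l\eta_l\le C2^{-j}$, it follows that
$$
\Big\|f-\sum_\nu\eta_{|\nu|}y_\nu\psi_{\nu,\infty}\Big\|_\infty\le C2^{-j}.
\tag{A.2}
$$

*Recovery of the sample.* By (A.1), the number of nonzero $x_\nu(f)$ at level $l$ is at most
$$
N_l:=C2^{Jd}\min\big\{2^{(l-J)d},\ (1+|l-J|)^{2\tau}2^{-(l-J)d(\alpha\tau-1)}\big\}.
$$
Hence $\sum_lN_l\eta_l^{-2}\le C2^{j(2+1/\alpha)}$.

Let $m:=\lceil2^{\beta j}\rceil$, let $g\in\mathcal C_m$ be nearest to $f\in K$, and put $t_\nu:=x_\nu(f)-x_\nu(g)$. Then $|t_\nu|\le Cm^{-s}/\eta_{|\nu|}$, and at most $2N_l$ of the $t_\nu$ at level $l$ are nonzero. Therefore
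$$
\sum_\nu t_\nu^2\le Cm,\qquad\max_\nu|t_\nu|\le\Delta:=Cj^22^{-j(s\beta-1)}.
\tag{A.3}
$$
Since $s>\alpha$, we have $s\beta>1$. Bounded values of $j$ are trivial, so we may assume that $\Delta\le1/4$.

Let $G:=\{z:|z|\le1-\sqrt\Delta\}$ and $\chi_t(z):=\chi(z+t)$. For $z\in G$ and $|t|\le\Delta$, the mean value theorem gives
$$
|\ln(\chi_t(z)/\chi(z))|\le8|t|(1-|z|)^{-2}\le8 .
$$
Thus $(\chi-\chi_t)^2/\chi_t\le Ct^2(1-|z|)^{-4}\chi$ on $G$, and $(1-|z|)^{-4}\chi$ is integrable on $(-1,1)$. Also $\int_G\chi_t\ge1-\zeta$, where
$$
\zeta:=\int_{|z|>1-2\sqrt\Delta}\chi\le C\exp\big(-1/(4\sqrt\Delta)\big).
$$
The identity $\chi^2/\chi_t=(\chi-\chi_t)^2/\chi_t+2\chi-\chi_t$ now yields
$$
\int_G\chi^2/\chi_t\le1+\zeta+Ct^2 .
\tag{A.4}
$$

Split the integral (4.1) according to whether all the differences $y_\nu-x_\nu(f)$ lie in $G$. By (A.3) and (A.4), the probability of failing to recover $Y(f)$ is at most
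$$
N\zeta+2^{m-n}\exp(Cm+N\zeta).
$$
For $n\ge C_02^{\beta j}$ with $C_0$ large, this decays faster than any exponential in $j$.

The decoder outputs the sum in (A.2). It replaces this sum by zero if its norm exceeds a fixed constant, chosen so that this never happens after a correct recovery. The mean error is then at most $C2^{-j}$. Since $r\beta=1$ when $p=\infty$, Theorem 2.1 follows. ■
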